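\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=orange]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\MMM}{\mathfrak{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
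\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textbf{A short proof of the optimal stopping theorem for measure-valued piecewise deterministic Markov processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Cloez, de Saporta and Joubaud on stopping a measure-valued piecewise deterministic Markov process no later than its $n$-th jump. The assumptions are theirs: no explosion, a bounded exit time, and a bounded non-negative Borel reward. We first write the loss of an arbitrary stopping time as a sum of $n$ non-negative terms. We then read off from this identity both the dynamic programming formula and a family of $\epsilon$-optimal stopping times, without the strong Markov property or shifts. These are the original stopping times when the reward is right upper semicontinuous along the flow. For a general Borel reward we correct the original times, and a counter-example shows that a correction is necessary.
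\end{abstract}

\tableofcontents

\section{Introduction}

Between two random jumps, a piecewise deterministic Markov process (PDMP) moves along a deterministic flow. The class goes back to Davis \cite{davis84,davis93}. Cloez, de Saporta and Joubaud \cite{CSJ} let the state be a locally finite measure, so that one PDMP can describe all the individuals of a small population. They asked when such a process should be stopped, at the latest at its $n$-th jump time $T_n$, in order to maximize the expectation of a reward $g$. Their main result, \cite[Theorem 3.1]{CSJ}, states that the value function is the $n$-th iterate $\V_n$ of a one-jump operator, and that some explicit stopping times $S_{n,\epsilon}$ are $\epsilon$-optimal. It assumes that the process does not explode, that the exit time of the flow is bounded, and that $g$ is bounded, non-negative and Borel.

In finite dimension the result is due to Gugerli \cite{gugerli}, for rewards that are continuous along the flow. Costa and Davis \cite{CD88} constructed $\epsilon$-optimal stopping times for semianalytic rewards. The proof in \cite{CSJ} follows Gugerli. It imports a representation theorem for stopping times, deduces the strong Markov property, and establishes two lemmas on the shifts of $S_{n,\epsilon}$. It then proves an upper and a lower bound by induction on $n$, with two cases for the lower bound. The induction rewrites an arbitrary stopping time as a stopping time of the process restarted at $T_1$. This step is delicate, because the new stopping time depends on the past; see \cite[Appendix B]{SDG10}.

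Here the process is never restarted. For every stopping time $\tau\leq T_n$ we prove that
\[
\V_n(x)-\EE_x[g(X_\tau)]=\sum_{k=0}^{n-1}\EE_x\big[\ind_{\{\tau\geq T_k\}}\,\Delta_{n-k-1}(Z_k,R_k)\big].
\]
In this formula $Z_k$ is the position after the $k$-th jump, $R_k$ is the further time that $\tau$ would wait if no new jump occurred, and $\Delta_m\geq0$ is the gap in the maximization that defines $\V_{m+1}$. The upper bound holds because the gaps are non-negative, and the lower bound because they can be made small. The strong Markov property, the shifts, the two inductive bounds and their case distinctions all disappear. The one fact that we need about arbitrary stopping times is proved directly in a few lines. The only results quoted beyond basic probability are standard properties of analytic sets. They settle a measurability question that \cite{CSJ} leaves aside, and are not needed if $g$ is continuous along the flow.

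The ingredients have a history. Lemma \ref{lem:delay} is a form of the classical description of the stopping times of a jump process, see \cite[Appendix A2]{bremaud} and \cite[Theorem A2.3]{davis93}, and its proof uses the idea of Galmarino's test. The closest earlier computation that we know is \cite[Proposition 4.2]{BSD13}, where the expected reward of a partially observed PDMP is split according to the inter-jump interval containing $\tau$. Telescoping sums of gaps are familiar for Markov decision processes, see e.g.\ \cite{KL02}. Our contribution is to reduce the whole theorem to one such sum, computed directly on the continuous-time process.

One assertion of \cite[Theorem 3.1]{CSJ} is false as printed: for a merely Borel reward, $S_{n,\epsilon}$ need not be $\epsilon$-optimal. We prove all the other assertions under the original assumptions. We prove this one when $g$ is right upper semicontinuous along the flow. For every bounded non-negative Borel $g$, we prove it after changing the waiting rule only at the states where that rule misses its tolerance. All references to \cite{CSJ} are to the arXiv version of September 2018.

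Section \ref{sec:pdmp} recalls the process and describes its stopping times. Section \ref{sec:stop} contains the theorem and its proof. Section \ref{sec:ex} gives the counter-example.

\section{Construction of measure-valued PDMPs}\label{sec:pdmp}

This section fixes the setting, which is that of \cite{CSJ}, and proves the lemma on stopping times.

\subsection{Notation}

We write $\MMM$ for the Polish space of locally finite measures on $\RR^d$ with the vague topology, and $\zeta f=\int f\,d\zeta$. We set $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\inf\emptyset=\infty$.

A map is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure. Such maps are stable under composition. For any given measure, a bounded universally measurable function lies between two Borel functions that agree almost everywhere, so Fubini's theorem applies to it.

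\subsection{State space and dynamics}

Let $K$ be a finite set of modes and $E$ an open subset of $K\times\MMM$. The process has three characteristics.
\begin{itemize}
\item The flow $\Phi$ is a continuous semigroup on $K\times\MMM$ that preserves the mode, with $\Phi(x,0)=x$. Its exit time is $t^*(x)=\inf\{t>0;\ \Phi(x,t)\in\partial E\}$.
\item The intensity $\lambda:E\to\RR_+$ is Borel. For each $x\in E$, the integral $\Lambda(x,t)=\int_0^t\lambda(\Phi(x,s))\,ds$ is finite for small $t>0$.
\item The Markov kernel $\Q$ goes from $\overline E$ to $E$ and satisfies $\Q(x,\{x\})=0$.
\end{itemize}
Set $T_0=0$, $T_k=S_1+\dots+S_k$ and $\G_k=\sigma(Z_0,S_1,Z_1,\dots,S_k,Z_k)$. Under $\PP_x$, one has $Z_0=x$, and the inter-jump times $S_k$ and post-jump locations $Z_k$ are drawn successively according to
\begin{equation}\label{eq:law}
\begin{aligned}
\PP_x(S_{k+1}>t\mid\G_k)&=\ind_{\{t<t^*(Z_k)\}}\,\e^{-\Lambda(Z_k,t)},\\
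\PP_x(Z_{k+1}\in\cdot\mid\G_k,S_{k+1})&=\Q(\Phi(Z_k,S_{k+1}),\cdot).
\end{aligned}
\end{equation}
The PDMP is
\begin{equation}\label{eq:path}
X_t=\Phi(Z_k,t-T_k)\qquad\text{for }T_k\leq t<T_{k+1}.
\end{equation}
We keep the two standing assumptions of \cite{CSJ}.

\begin{assu}\label{ass}
The exit time $t^*$ is bounded and Borel on $E$, and $\EE_x[\sum_k\ind_{\{T_k<t\}}]$ is finite for all $x\in E$ and $t\geq0$.
\end{assu}

In particular $0<S_k<\infty$ almost surely. We work on the canonical space of trajectories and discard the negligible set of those that are not of the above form. Let $\F^0_t=\sigma(X_s,\,s\leq t)$. For an initial law $\nu$, let $\F_t^\nu$ be $\F_t^0$ augmented by the $\PP_\nu$-null sets. Stopping times refer to the filtration $\F_t=\bigcap_\nu\F_t^\nu$.

Every jump moves the process. Hence, on $\{T_k\leq t\}$, one has $T_{k+1}>t$ if and only if $X_s=\Phi(Z_k,s-T_k)$ for all $s\in[T_k,t]\cap(\mathbb Q\cup\{t\})$. It follows that the $T_k$ are stopping times and that $Z_k=X_{T_k}$ is $\F_{T_k}$-measurable. Thanks to the augmentation, so is any universally measurable function of $Z_k$.

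\subsection{Structure of stopping times}

Fix $x\in E$ and add the $\PP_x$-null sets to each $\G_k$. A \emph{$k$-th delay} of a stopping time $\tau$ is a $\G_k$-measurable variable $R_k$ with values in $[0,\infty]$ such that
\begin{equation}\label{eq:delay}
\tau\wedge T_{k+1}=(T_k+R_k)\wedge T_{k+1}\qquad\PP_x\text{-a.s. on }\{\tau\geq T_k\}.
\end{equation}

\begin{lem}\label{lem:delay}
For every $k\geq0$, every stopping time $\tau$ has a $k$-th delay, and $\{\tau\geq T_k\}\in\G_k$.
\end{lem}

\begin{proof}
Let $X^k$ be the trajectory with no jump after $T_k$, that is, $X^k_t=X_t$ for $t<T_k$ and $X^k_t=\Phi(Z_k,t-T_k)$ for $t\geq T_k$. It is $\G_k$-measurable and equals $X$ on $[0,T_{k+1})$. For each rational $q\geq0$, choose a measurable set $A_q\subset(K\times\MMM)^{[0,q]}$ such that $\{\tau\leq q\}=\{(X_s)_{s\leq q}\in A_q\}$ a.s. Then
\[
\tau=\inf\{q;\ (X_s)_{s\leq q}\in A_q\}\ \text{ a.s.},\qquad\text{and we set}\qquad\tau_k=\inf\{q;\ (X^k_s)_{s\leq q}\in A_q\}.
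\]
These two sets of rationals have the same elements in $[0,T_{k+1})$, so $\tau\wedge T_{k+1}=\tau_k\wedge T_{k+1}$ a.s. As $\tau_k$ is $\G_k$-measurable, $\{\tau\geq T_k\}=\{\tau_k\geq T_k\}$ belongs to $\G_k$, and $(\tau_k-T_k)\vee0$ is a $k$-th delay.
\end{proof}

\section{Optimal stopping problem}\label{sec:stop}

Let $g:E\to\RR_+$ be bounded and Borel, and let $\M_n$ be the set of stopping times $\tau\leq T_n$. The problem is to maximize $\EE_x[g(X_\tau)]$ over $\M_n$. We define the operators, then the candidate stopping times, and finally prove the theorem.

\subsection{Dynamic programming operators}\label{sec:op}

For $w$ bounded and universally measurable, $x\in E$ and $0\leq t<t^*(x)$, the operators of \cite{gugerli,CSJ} are
\begin{align*}
\JJ(w,g)(x,t)&=g(\Phi(x,t))\,\e^{-\Lambda(x,t)}+\int_0^t(\lambda\Q w)(\Phi(x,s))\,\e^{-\Lambda(x,s)}ds,\\
\KK w(x)&=\int_0^{t^*(x)}(\lambda\Q w)(\Phi(x,s))\,\e^{-\Lambda(x,s)}ds+\Q w(\Phi(x,t^*(x)))\,\e^{-\Lambda(x,t^*(x))},\\
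\LL(w,g)(x)&=\sup_{0\leq t<t^*(x)}\JJ(w,g)(x,t)\vee\KK w(x).
\end{align*}
We restrict $\JJ$ to $t<t^*(x)$ because $g$ is not defined on $\partial E$. Setting $\JJ=\KK$ for $t\geq t^*(x)$, as in \cite[Proposition 3.1]{CSJ}, gives the same $\LL$.

We merge $\JJ$ and $\KK$ into a single operator. For $t\in[0,\infty]$, let
\begin{equation}\label{eq:G}
\GG w(x,t)=\EE_x\big[g(\Phi(x,t))\ind_{\{t<S_1\}}+w(Z_1)\ind_{\{t\geq S_1\}}\big].
\end{equation}
By \eqref{eq:law}, this equals $\JJ(w,g)(x,t)$ if $t<t^*(x)$ and $\KK w(x)$ otherwise. The iterates of $\LL$ are therefore
\[
\V_0=g,\qquad\V_{n+1}(x)=\LL(\V_n,g)(x)=\sup_{t\in[0,\infty]}\GG\V_n(x,t).
\]
We define the \emph{gap}, and the infimum of the waiting times with a small gap, by
\[
\Delta_n(x,t)=\V_{n+1}(x)-\GG\V_n(x,t)\geq0,\qquad d_{n,\epsilon}(x)=\inf\{t\geq0;\ \Delta_n(x,t)\leq\epsilon\}.
\]

It remains to check that these objects are measurable. The functions $\V_n$ need not be Borel (Section \ref{sec:ex2}), so we use the following facts on Polish spaces from \cite[Chapter 7]{BS78}. Analytic sets include the Borel sets and are universally measurable. They are stable under countable unions and intersections, and under Borel images and preimages. A function $f$ is \emph{upper semianalytic} if $\{f>c\}$ is analytic for all real $c$. If $f(y,z)$ is bounded and upper semianalytic, then by \cite[Propositions 7.47, 7.48 and 7.50]{BS78}:
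\begin{itemize}
\item[(a)] $\sup_zf(y,z)$ and $\int f(y,z)\,p(y,dz)$ are upper semianalytic in $y$, for any Borel Markov kernel $p$;
\item[(b)] for each $\epsilon>0$ there is a universally measurable map $\varphi$ such that $f(y,\varphi(y))\geq\sup_zf(y,z)-\epsilon$ for all $y$.
\end{itemize}

\begin{lem}\label{lem:meas}
Let $n\in\NN$ and $\epsilon>0$. The functions $\V_n$ and $\GG\V_n$ are bounded and upper semianalytic, and $d_{n,\epsilon}$ is universally measurable. There is a universally measurable $\varphi_{n,\epsilon}:E\to[0,\infty]$ such that $\Delta_n(x,\varphi_{n,\epsilon}(x))\leq\epsilon$ for all $x$.
\end{lem}

\begin{proof}
Let $w$ be bounded and upper semianalytic. Then so is the function of $(x,t,s,z)$ equal to $g(\Phi(x,t))$ if $t<s\wedge t^*(x)$ and to $w(z)$ otherwise. Its integral against the law of $(S_1,Z_1)$ under $\PP_x$ is $\GG w(x,t)$. Thus (a) gives the first claim, starting from $w=g$, and (b) gives $\varphi_{n,\epsilon}$. Finally, $d_{n,\epsilon}(x)<a$ if and only if $(x,\V_{n+1}(x)-\epsilon)$ belongs to the analytic set $\{(y,c);\ \exists\,t<a,\ \GG\V_n(y,t)\geq c\}$.
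\end{proof}

If $g$ is continuous along the flow, then $\GG\V_n(x,\cdot)$ is continuous on $[0,t^*(x))$ and constant afterwards. Suprema can then be taken over rational times, all the functions are Borel, and $\varphi_{n,\epsilon}=d_{n,\epsilon}$ works. No analytic set is needed in that case.

\subsection{Family of stopping times}

Let $\rho_0,\dots,\rho_{n-1}:E\to[0,\infty]$ be universally measurable. After the $k$-th jump, set an alarm for the time $\sigma_k=T_k+\rho_k(Z_k)$, and cancel it if the next jump occurs by then. Stop when an alarm rings, or at $T_n$ if none does:
\begin{equation}\label{eq:alarm}
\tau=T_n\wedge\inf\{\sigma_k;\ 0\leq k<n,\ \sigma_k<T_{k+1}\}.
\end{equation}

\begin{lem}\label{lem:alarm}
The time \eqref{eq:alarm} belongs to $\M_n$, and $\rho_k(Z_k)$ is a $k$-th delay of it for each $k<n$.
\end{lem}

\begin{proof}
Each $\sigma_k$ is a stopping time, being $\F_{T_k}$-measurable and at least $T_k$. Hence
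\[
\{\tau\leq t\}=\{T_n\leq t\}\cup\bigcup_{k<n}\{\sigma_k\leq t,\ \sigma_k<T_{k+1}\}\in\F_t.
\]
On $\{\tau\geq T_k\}$ no earlier alarm has rung, and later ones cannot ring before $T_{k+1}$. This is \eqref{eq:delay}.
\end{proof}

The waiting rule of \cite{CSJ} and its corrected version are
\begin{align*}
r_{n,\epsilon}(x)&=\begin{cases}t^*(x)&\text{if }\KK\V_n(x)>\sup_{0\leq t<t^*(x)}\JJ(\V_n,g)(x,t),\\ d_{n,\epsilon}(x)&\text{otherwise,}\end{cases}\\
\widehat r_{n,\epsilon}(x)&=\begin{cases}r_{n,\epsilon}(x)&\text{if }\Delta_n(x,r_{n,\epsilon}(x))\leq\epsilon,\\ \varphi_{n,\epsilon}(x)&\text{otherwise.}\end{cases}
\end{align*}
Both are universally measurable by Lemma \ref{lem:meas} and (a). For $0\leq k<n$, put $\epsilon_k=2^{-((k+1)\wedge(n-1))}\epsilon$. These numbers add up to $\epsilon$ when $n\geq1$. Define
\[
S_{n,\epsilon}\ \text{ by \eqref{eq:alarm} with }\rho_k=r_{n-k-1,\epsilon_k},\qquad
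\widehat S_{n,\epsilon}\ \text{ by \eqref{eq:alarm} with }\rho_k=\widehat r_{n-k-1,\epsilon_k}.
\]
The first of these is the recursive definition of \cite[Section 3.2]{CSJ} written out.\footnote{There $S_{1,\epsilon}=r_{0,\epsilon}(Z_0)\wedge T_1$. For $n\geq2$, one stops at $r_{n-1,\epsilon/2}(Z_0)$ if this is less than $T_1$, and otherwise applies $S_{n-1,\epsilon/2}$ from $T_1$ on. The auxiliary variables $R^\epsilon_{n,k}$ of \cite{CSJ} carry other exponents for $n\geq3$; we follow the recursion. We include $t=0$ in the supremum defining $r_{n,\epsilon}$, as the proof in \cite{CSJ} does. With the convention $\JJ=\KK$ for $t\geq t^*(x)$ one gets $r_{n,\epsilon}=d_{n,\epsilon}$, and everything below holds unchanged.}

\subsection{Characterization of the value function}

Say that $g$ is \emph{right upper semicontinuous along the flow} if $\limsup_{s\downarrow0}g(\Phi(x,s))\leq g(x)$ for all $x\in E$. This holds in particular if $g$ is continuous along the flow.

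\begin{thm}\label{thm}
Let Assumption \ref{ass} hold and let $g$ be bounded, non-negative and Borel. For all $x\in E$, $n\in\NN$ and $\epsilon>0$, the times $S_{n,\epsilon}$ and $\widehat S_{n,\epsilon}$ belong to $\M_n$, and
\begin{gather}
\V_n(x)=\sup_{\tau\in\M_n}\EE_x[g(X_\tau)],\label{eq:value}\\
\EE_x[g(X_{\widehat S_{n,\epsilon}})]\geq\V_n(x)-\epsilon.\label{eq:eps}
\end{gather}
If moreover $g$ is right upper semicontinuous along the flow, then $\widehat S_{n,\epsilon}=S_{n,\epsilon}$.
\end{thm}

The theorem follows from an exact formula for the loss of a stopping time.

\begin{prop}\label{prop}
Under the same assumptions on the process and on $g$ (semicontinuity is not required), let $\tau\in\M_n$ and let $R_k$ be any $k$-th delay of $\tau$, for $0\leq k<n$. Then
\begin{equation}\label{eq:loss}
\V_n(x)-\EE_x[g(X_\tau)]=\sum_{k=0}^{n-1}\EE_x\big[\ind_{\{\tau\geq T_k\}}\,\Delta_{n-k-1}(Z_k,R_k)\big].
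\end{equation}
\end{prop}

\begin{proof}
Set $Y_k=g(X_\tau)\ind_{\{\tau<T_k\}}+\V_{n-k}(Z_k)\ind_{\{\tau\geq T_k\}}$. Then $Y_0=\V_n(x)$, and $Y_n=g(X_\tau)$ because $\tau\leq T_n$ and $\V_0=g$. By \eqref{eq:path} and \eqref{eq:delay}, almost surely,
\[
Y_k-Y_{k+1}=\ind_{\{\tau\geq T_k\}}\Big(\V_{n-k}(Z_k)-g(\Phi(Z_k,R_k))\ind_{\{R_k<S_{k+1}\}}-\V_{n-k-1}(Z_{k+1})\ind_{\{R_k\geq S_{k+1}\}}\Big).
\]
The variables $\ind_{\{\tau\geq T_k\}}$, $Z_k$ and $R_k$ are $\G_k$-measurable (Lemma \ref{lem:delay}). Given $\G_k$, the pair $(S_{k+1},Z_{k+1})$ has the law of $(S_1,Z_1)$ under $\PP_{Z_k}$, by \eqref{eq:law}. So \eqref{eq:G} gives
\[
\EE_x[Y_k-Y_{k+1}\mid\G_k]=\ind_{\{\tau\geq T_k\}}\,\Delta_{n-k-1}(Z_k,R_k).
\]
Take expectations and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Every $\tau\in\M_n$ has delays by Lemma \ref{lem:delay}, and the right-hand side of \eqref{eq:loss} is non-negative. Hence $\EE_x[g(X_\tau)]\leq\V_n(x)$. By Lemma \ref{lem:alarm}, $S_{n,\epsilon}$ and $\widehat S_{n,\epsilon}$ belong to $\M_n$, and the latter has the delays $\widehat r_{n-k-1,\epsilon_k}(Z_k)$. For these delays the $k$-th term of \eqref{eq:loss} is at most $\epsilon_k$. This proves \eqref{eq:eps}, and \eqref{eq:value} follows since $\epsilon$ is arbitrary.

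Now let $g$ be right upper semicontinuous along the flow. The functions $t\mapsto\PP_x(S_1>t)$ and $t\mapsto\EE_x[\V_m(Z_1)\ind_{\{S_1\leq t\}}]$ are right-continuous, so $\GG\V_m(x,\cdot)$ is right upper semicontinuous by \eqref{eq:G}. Therefore, for all $m$ and $\eta>0$, the non-empty set $\{t;\ \Delta_m(x,t)\leq\eta\}$ contains its infimum $d_{m,\eta}(x)$. In the first line of the definition of $r_{m,\eta}$ the gap is zero. Thus $\widehat r_{m,\eta}=r_{m,\eta}$ everywhere, and $\widehat S_{n,\epsilon}=S_{n,\epsilon}$.
\end{proof}

Identity \eqref{eq:loss} also describes all the optimal stopping times: $\tau\in\M_n$ is optimal from $x$ if and only if, for each $k<n$, its delay $R_k$ maximizes $\GG\V_{n-k-1}(Z_k,\cdot)$ almost surely on $\{\tau\geq T_k\}$.

\section{Counter-examples for Borel rewards}\label{sec:ex}

This section is not used in the proof. It shows that neither the correction of $S_{n,\epsilon}$ nor the use of non-Borel functions can be dropped.

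Take a single mode, a point $a\neq0$ of $\RR^d$, and a continuous compactly supported $f\geq0$ with $f(0)=1$ and $f(a)=0$. Set
\[
E=\{\zeta\in\MMM;\ 1<\zeta f<\e^4\},\qquad\Phi(\zeta,t)=\e^t\zeta,\qquad\lambda=0,\qquad h(\zeta)=\log(\zeta f).
\]
Then $h$ increases at unit speed along the flow, and $t^*=4-h$. Let $x_0=\e\,\delta_0$. Let $\Q$ send every state other than $x_0$ to $x_0$, and send $x_0$ to some other point of $E$. All jumps occur at the boundary and land at $x_0$, so $S_k=3$ for $k\geq2$ and Assumption \ref{ass} holds. Both rewards below vanish near $\partial E$, so boundary conventions play no role.

\subsection{The uncorrected stopping time}

Let $g=\ind_{\{2<h<3\}}$. Then $\KK g(x_0)=g(x_0)=0$ and $\JJ(g,g)(x_0,t)=\ind_{\{1<t<2\}}$, so $\V_1(x_0)=1$. For $0<\epsilon<1$ we get $r_{0,\epsilon}(x_0)=1$, hence $S_{1,\epsilon}=1$ under $\PP_{x_0}$. Since $h(X_1)=2$,
\[
\EE_{x_0}[g(X_{S_{1,\epsilon}})]=0<\V_1(x_0)-\epsilon.
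\]
Thus inequality (3.4) of \cite{CSJ} fails for this reward.

\subsection{A value function that is not Borel}\label{sec:ex2}

Let $f_1$ be continuous and compactly supported, with $f_1(0)=0$ and $f_1(a)=1$. The ratio $u(\zeta)=\zeta f_1/\zeta f$ is constant along the flow. By Suslin's classical example, there is a Borel set $B\subset(0,1)\times(2,3)$ whose projection $A$ on the first axis is not Borel. Let $g(\zeta)=\ind_B(u(\zeta),h(\zeta))$ and $x_y=\e\,(\delta_0+y\delta_a)$ for $y\in(0,1)$. Then $\KK g(x_y)=0$ and
\[
\V_1(x_y)=\sup_{0\leq t<3}\ind_B(y,1+t)=\ind_A(y).
\]
As $y\mapsto x_y$ is continuous, $\V_1$ is not Borel. A measurability statement such as Lemma \ref{lem:meas} is therefore needed in general even to define $\V_2$, whatever proof of the theorem is chosen.

\end{document}
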